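\documentclass{llncs}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{hyperref}

\newtheorem{fact}[theorem]{Fact}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Dmin}{D_{\min}}
\newcommand{\conf}{\mathrm{conf}}
\newcommand{\diff}{\mathrm{diff}}

\title{From Exact Learning to Boolean Functions with Prescribed Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a logarithmic factor, how much hardness a symmetry group of given order can force on a Boolean function or a concept class. For every transitive permutation group $G$ on $N$ points there is a non-constant $G$-invariant function of decision tree complexity $O(\sqrt{N\log|G|\log\log|G|})$. At every scale of $\log|G|$ there is a group for which this is optimal up to a factor $O(\log N)$. In particular, membership in some non-trivial affine-invariant class of $n$-variable Boolean functions can be decided exactly from $O(n2^{n/2})$ entries of the truth table. Among primitive groups, only the alternating and symmetric groups force linearly many queries. More generally, an arbitrary concept class can be made $G$-invariant at the same additive cost in teaching dimension, membership query complexity, certificate complexity and decision tree complexity.
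\end{abstract}

\section{Introduction}
Whether a function belongs to a natural concept class rarely depends on how its variables are named, or on which of them are negated. Some classes, such as low degree polynomials over $\mathbb{F}_2$, are even preserved by all invertible affine changes of variables. Under such symmetries all $2^n$ entries of the truth table play the same role. One might then expect that an exact membership test has to read most of them.

Goschin \cite{gos12} raised this issue while relating exact learning to the evaluation of Boolean functions. He viewed a class $\F$ as a Boolean function of the truth table and asked when this function is \emph{weakly symmetric}, that is, invariant under a transitive group. He inferred from the Rivest--Vuillemin theorem \cite{riv76} that a non-constant weakly symmetric class is \emph{evasive}, meaning that all entries must be read. That theorem has a further hypothesis, however: the class must contain exactly one of the two constant concepts. Juntas, threshold functions and low degree polynomials contain both, and monomials of a fixed positive size contain neither. So the question of what symmetry alone implies remains.

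We answer it in terms of the order of the group. Let $\Dmin(G)$ be the least decision tree complexity of a non-constant function invariant under a transitive group $G$ on $N$ points. We prove that
\begin{equation}\label{E_Main}
\sqrt{N}\;\le\;\Dmin(G)\;\le\;150\sqrt{N\,\log|G|\,\log(8\log|G|)},
\end{equation}
where the left inequality is classical. For the groups that arise in learning theory, $\log|G|$ is polylogarithmic in $N$, and the two sides nearly meet.

{\bf Motivation.} The first reason to study $\Dmin$ comes from query complexity. Rosenberg \cite{ros73} conjectured that every non-trivial graph property requires a constant fraction of all possible queries. Counterexamples were soon found, among them Aanderaa's sink property for digraphs and the scorpion property for graphs \cite{bes74}. These are designed by hand around the vertices of the graph, and they do not suggest what to do for a group such as the affine group, under which any two triples of points look alike. Inequality (\ref{E_Main}) shows that such examples exist for every group that is not extremely large.

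The second reason comes from learning. By \cite{gos12}, the cost of learning a class and the cost of deciding membership in it add up to at least $N$. If weakly symmetric classes were always evasive, this would say nothing about them. We will see that, up to lower order terms, they realize every point of this trade-off.

{\bf Related Work.} On the lower bound side, Rivest and Vuillemin \cite{riv76} proved evasiveness for weakly symmetric functions that separate the all-zero and all-one inputs when $N$ is a prime power. Illies \cite{ill78} showed that the condition on $N$ cannot be dropped. For arbitrary weakly symmetric functions one has the bound $\sqrt N$ (see \cite[Theorem 5.2]{lov02}).

On the upper bound side, the easy total functions we know of are built for particular groups. Besides sinks and scorpions, there are graph properties and cyclically invariant functions of low quantum query complexity \cite{sun04}, and cyclically invariant functions of low sensitivity \cite{cha11} or block sensitivity \cite{dru11}. Chakraborty, Kayal and Paraashar \cite{cha22} made several pointer functions weakly symmetric under specially designed groups, and asked for a general conversion method. We know of no earlier $o(2^n)$ bound for the affine group.

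Two works treat arbitrary groups. Ben-David et al.\ \cite{ben20} use a small base of a group to plant quantum speedups in invariant \emph{partial} functions, where a promise spares the algorithm from checking the planted structure. Barbieri et al.\ \cite{bar25} study small sets that meet all of their images under a group. An easy invariant function yields such a set, but the set does not by itself yield an algorithm.

Several of our ingredients have earlier sources. Functions generated by the translates of one pattern are the minterm-transitive functions of \cite{cha11}, and choosing the pattern at random follows Drucker \cite{dru11}. Our union bound over the group refines the one in the motion lemma of \cite{rus98}. The count it needs is analogous to the bounds on low weight codewords used in code sparsification \cite{kha24}. The learner is a halving algorithm \cite{ang88,heg95} with weights in the style of Erd\H{o}s and Selfridge \cite{erd73}.

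{\bf Contributions.} We begin with an exact learning algorithm for partial concepts that needs no promise on the target (Section \ref{S_Learning}). We use it to prove (\ref{E_Main}) and derive consequences for concept classes and for primitive groups (Section \ref{S_Upper}). We then show that any class can be made $G$-invariant while the standard measures of learning and evaluation grow by at most the right side of (\ref{E_Main}) (Section \ref{S_Embed}). Finally, we prove that the dependence on $|G|$ is optimal up to a factor $O(\log N)$ (Section \ref{S_Lower}).

\section{Setting and Notation}
Let $X$ be an instance space with $N=|X|\ge2$. A concept is a map $f:X\to\{0,1\}$. A class $\F$ of concepts is also regarded as a Boolean function of the $N$ variables $f(x)$, equal to $1$ exactly on its members. A query reveals one value $f(x)$. We write $\log$ for the binary logarithm, and $\tilde O$ and $\tilde\Omega$ hide powers of $\log N$.

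{\bf Learning and Evaluation.} The teaching dimension of $f\in\F$ is the least number of values of $f$ that distinguish it from all other members \cite{gol95}. Its maximum over $\F$ is $TD(\F)$ and its mean is $aTD(\F)$. The least worst case number of queries needed to identify a concept promised to lie in $\F$ is $MEMB(\F)$.

For the Boolean function $\F$ we use the standard measures \cite{buh02}: the decision tree complexity $D$, the certificate complexities $C^0$ and $C^1$, the zero-error and bounded-error randomized query complexities $R_0$ and $R$, the quantum query complexity $Q$, and the real degree $\deg$. A maximum over an empty set is $0$.

{\bf Symmetry.} Throughout, $G$ is a transitive group of permutations of $X$ and $L=\log|G|\ge1$.

\begin{definition}
A class $\F$ is $G$-invariant if $f\circ g\in\F$ for all $f\in\F$ and $g\in G$. We let $\Dmin(G)$ be the minimum of $D(\F)$ over the $G$-invariant classes that are non-constant as Boolean functions.
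\end{definition}

{\bf Patterns.} Our classes will be described by partial concepts.

\begin{definition}
A pattern is a map $\pi:X\to\{0,1,*\}$. Its support is the set where it is not $*$. A concept contains $\pi$ if it agrees with $\pi$ on the support. For two patterns, let
\[
\conf(\pi,\rho)=|\{x:\{\pi(x),\rho(x)\}=\{0,1\}\}|,\qquad
\diff(\pi,\rho)=|\{x:\pi(x)\ne\rho(x)\}|.
\]
A set of patterns is $\eta$-robust, for $0<\eta\le1/2$, if $\conf(\pi,\rho)\ge\eta\,\diff(\pi,\rho)$ for all members $\pi,\rho$.
\end{definition}

Distinct members of a robust set conflict somewhere, so a concept contains at most one of them.

\subsection{Connecting Symmetry and Learning}
For any pattern $\pi$, the concepts that contain some translate $\pi\circ g$ form a $G$-invariant class. To decide membership it is enough to learn which translate is present. This differs from ordinary exact learning in two ways. Outside the support of the hidden translate the answers are chosen by an adversary. There is also no promise that any translate is present.

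\subsection{Simple Examples}\label{S_Examples}
{\bf Full symmetry.} If $G$ is the symmetric group $S_N$, or the alternating group $A_N$ with $N\ge3$, membership depends only on the number of ones. Suppose it changes between $j$ and $j+1$ ones. An adversary answers $1$ to the first $j$ queries and $0$ afterwards, which forces all $N$ queries. Hence $\Dmin(G)=N$.

{\bf Sinks.} Let $X$ be the set of possible arcs on $v$ vertices. The pattern of a vertex $u$ is $1$ on the arcs entering $u$ and $0$ on those leaving it. Querying the arc $(u,w)$ eliminates $u$ or $w$, and the last remaining vertex is checked directly. This takes at most $3v=O(\sqrt N)$ queries. The method relies on there being only $v$ translates. A general pattern has $|G|$ of them, so each query will have to eliminate many at once.

{\bf Renamings.} For $X=\{0,1\}^n$, the permutations and negations of the variables form a transitive group of order $2^nn!$. This is the symmetry of the class of monomials of size $k$ considered in \cite{gos12}.

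{\bf Affine maps.} The maps $x\mapsto Ax+b$ of $\mathbb{F}_2^n$ with $A$ invertible form a group of order at most $2^{n^2+n}$ that includes the renamings. The fixed points of a non-identity element form a proper affine subspace or the empty set, so it moves at least $N/2$ points.

\section{Learning a Hidden Pattern}\label{S_Learning}
This section does not involve a group. It shows that for a robust set, the cost of finding a pattern and the cost of verifying it essentially add.

\begin{theorem}\label{T_Learn}
Let $\mathcal{P}$ be an $\eta$-robust set of $M$ patterns, each with a support of size at most $k$. A deterministic algorithm making at most $4k+(2/\eta)\ln M$ queries to an arbitrary concept $f$ finds the member of $\mathcal{P}$ contained in $f$, or reports that there is none.
\end{theorem}

\begin{proof}
Call a pattern \emph{alive} if no answer so far contradicts it. Give an alive pattern the weight $(1-\eta)^{-u}$, where $u$ is the number of unqueried points in its support. If no pattern is alive, the algorithm reports that there is none. If an alive pattern has $u=0$, the algorithm outputs it. Both outcomes are correct.

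Otherwise, let $U$ be the non-empty set of unqueried points lying in the support of some alive pattern. Draw alive patterns $\rho,\rho'$ independently, with probabilities proportional to their weights. For $x\in U$ put
\[
a_x=\Pr[\rho(x)=0],\qquad b_x=\Pr[\rho(x)=1],\qquad m_x=\max(a_x,b_x)>0.
\]
We claim that some $x\in U$ satisfies
\begin{equation}\label{E_Good}
m_x\ge1/2\qquad\text{or}\qquad\min(a_x,b_x)\ge\eta/2.
\end{equation}
Suppose that $m_x<1/2$ for all $x\in U$. Two alive patterns cannot conflict at a queried point, so
\[
\mathbb{E}\,\conf(\rho,\rho')=\sum_{x\in U}2a_xb_x=\sum_{x\in U}2m_x\min(a_x,b_x).
\]
The two patterns differ at $x$ whenever exactly one of them takes the more likely of the values $0$ and $1$. Therefore
\[
\mathbb{E}\,\diff(\rho,\rho')\ge\sum_{x\in U}2m_x(1-m_x)\ge\sum_{x\in U}m_x.
\]
Robustness gives $\sum_{x\in U}m_x\,(2\min(a_x,b_x)-\eta)\ge0$. Some term is non-negative, which proves the claim.

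The algorithm queries a point satisfying (\ref{E_Good}). If the answer is $0$, the patterns with value $1$ there die, and those with value $0$ have their weights multiplied by $1-\eta$. The total weight is thus multiplied by $1-b_x-\eta a_x$. If the answer is $1$, the factor is $1-a_x-\eta b_x$. Under either alternative in (\ref{E_Good}), both factors are at most $1-\eta/2$.

Since $\eta\le1/2$, the initial total weight is at most $Me^{2\eta k}$. Whenever a query is about to be made, the total weight is at least $(1-\eta)^{-1}\ge e^{\eta}$. If a $t$-th query is made, we therefore have $e^{\eta}\le Me^{2\eta k-\eta(t-1)/2}$, and so $t\le4k+(2/\eta)\ln M$.\qed
\end{proof}

\section{Weak Symmetry is (Usually) Cheap}\label{S_Upper}
We now construct, for a given group, a sparse pattern whose translates form a robust set. For comparison we first recall the lower bound.

\begin{fact}[see \cite{lov02}]\label{F_Sqrt}
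Every non-constant $G$-invariant class has $C^0(\F)\,C^1(\F)\ge N$. In particular $\Dmin(G)\ge\sqrt N$.
\end{fact}

\begin{proof}
Let $S$ and $T$ be the supports of a $1$-certificate and a $0$-certificate. Each set $gS$ also supports a $1$-certificate, so it meets $T$. For uniform $g\in G$ the expected size of $gS\cap T$ is $|S||T|/N$, which must therefore be at least $1$.\qed
\end{proof}

\subsection{A Counting Technique}
The difficulty in the construction comes from group elements that move few points, since a sparse pattern is unlikely to notice them. We show that they are correspondingly rare.

\begin{definition}
Let $\kappa=\kappa(G)$ be the least number such that, for every integer $s\ge0$, at most $2^{\kappa s}$ elements of $G$ move at most $s$ points. Put $q(G)=102\,N\sqrt{\kappa}$.
\end{definition}

\begin{lemma}\label{L_Count}
We have $\kappa\le2L\log(8L)/N$, and hence $q(G)\le150\sqrt{NL\log(8L)}$. If every non-identity element moves at least $N/2$ points, then $q(G)\le150\sqrt{NL}$.
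\end{lemma}

\begin{proof}
Let $B$ be the set of elements that move at most $s$ points. We may assume $|B|\ge2$. Let $z$ be uniform in $B$. The set $B$ is closed under conjugation and $G$ is transitive, so $z$ moves every point with the same probability $\sigma$, and $0<\sigma\le s/N$.

Starting from $G_0=G$, and as long as $G_{i-1}$ is non-trivial, choose a point $x_i$ moved by $G_{i-1}$ and let $G_i$ be its stabilizer in $G_{i-1}$. Suppose this stops after $r$ steps. The indices $n_i=[G_{i-1}:G_i]$ are at least $2$ and their product is $|G|$. Hence $\sum_i\log n_i=L$ and $r\le L$.

The images $zx_1,\dots,zx_r$ determine $z$. Once the first $i-1$ images are known, $zx_i$ has at most $n_i$ possible values. We reveal $zx_i$ by first saying whether it equals $x_i$. The entropy of that bit is at most $\sigma\log(e/\sigma)$, and a further choice remains only with probability $\sigma$. By the chain rule for entropy,
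\[
\log|B|=H(z)\le\sum_{i=1}^r\Bigl(\sigma\log\frac e\sigma+\sigma\log n_i\Bigr)\le L\sigma\log\frac{2e}\sigma.
\]
On $(0,1]$ we have $\sqrt\sigma\log(2e/\sigma)\le3$, the maximum being attained at $\sigma=2/e$. Since $\log|B|\ge1$, it follows that $\sigma\ge1/(9L^2)$. Thus $\log(2e/\sigma)\le2\log(8L)$ and $\log|B|\le2L\log(8L)\,s/N$, as required.

Under the additional hypothesis, $|B|=1$ for $s<N/2$ and $|B|\le2^L$ for all $s$. This gives $\kappa\le2L/N$.\qed
\end{proof}

\subsection{Every Small Group Has a Marker}
The next theorem provides a pattern that singles out one element of the group, together with a fast search for it. We call such a pattern a \emph{marker}.

\begin{theorem}\label{T_Marker}
Suppose $q(G)<N$. There is a pattern $\pi$, with support of size at most $q(G)$, such that $\pi\circ g$ and $\pi\circ h$ conflict whenever $g\ne h$ in $G$. For an arbitrary concept $f$, at most $q(G)$ queries suffice to find the element $g$ for which $f$ contains $\pi\circ g$, or to establish that there is none.
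\end{theorem}

\begin{proof}
Let $p=12\sqrt\kappa<1$. Independently for each $x$, set $\pi(x)$ to $0$, $1$ or $*$ with probabilities $p/2$, $p/2$ and $1-p$. Let $S$ be the support. We use the Chernoff bounds $\Pr[Z\le\mu/2]\le e^{-\mu/8}$ and $\Pr[Z\ge2\mu]\le e^{-\mu/3}$ for a binomial variable $Z$ of mean $\mu$.

Fix a non-identity $z\in G$. Let $W$ be the set of points it moves, and let $s=|W|$. We want
\begin{equation}\label{E_Pair}
\conf(\pi,\pi\circ z)\ge p^2s/12\qquad\text{and}\qquad\diff(\pi,\pi\circ z)\le4ps.
\end{equation}
The cycles of $z$ contain at least $s/3$ disjoint pairs of the form $\{y,zy\}$ with $y\in W$. Each pair independently receives the values $\{0,1\}$ with probability $p^2/2$. So the first inequality fails with probability at most $e^{-p^2s/48}$.

If $\pi(y)\ne\pi(zy)$, then $y$ or $zy$ lies in $S\cap W$. Hence $\diff(\pi,\pi\circ z)\le2|S\cap W|$, and the second inequality fails with probability at most $e^{-ps/3}\le e^{-p^2s/48}$. Altogether (\ref{E_Pair}) fails with probability at most $2e^{-3\kappa s}\le2\cdot2^{-4\kappa s}$.

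List the elements of $G$ by non-decreasing number of moved points, so that the identity comes first. If the $j$-th element moves $s_j$ points, then $j\le2^{\kappa s_j}$ by the definition of $\kappa$. The probability that (\ref{E_Pair}) fails for some $z$ is therefore at most $2\sum_{j\ge2}j^{-4}<1/6$. By Markov's inequality, $|S|>2pN$ with probability at most $1/2$. So we can fix $\pi$ with $|S|\le2pN\le q(G)$ that satisfies (\ref{E_Pair}) for all $z\ne1$.

The substitution $y=gx$ shows that the pair $(\pi\circ g,\pi\circ h)$ has the same values of $\conf$ and $\diff$ as $(\pi,\pi\circ hg^{-1})$. Thus the $|G|$ translates conflict pairwise and form a $(p/48)$-robust set. Taking $s=N$ in the definition of $\kappa$ gives $\ln|G|\le0.7\kappa N$. By Theorem \ref{T_Learn}, the number of queries is at most
\[
8pN+\frac{96}{p}\ln|G|\le96N\sqrt\kappa+5.6N\sqrt\kappa\le q(G).
\]
\qed
\end{proof}

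\begin{theorem}\label{T_Main}
For every transitive group $G$,
\[
\Dmin(G)\le q(G)\le150\sqrt{N\log|G|\,\log(8\log|G|)}.
\]
\end{theorem}

\begin{proof}
If $q(G)\ge N$, any non-constant invariant class will do. Otherwise take the class of concepts that contain a translate of the marker. It is non-empty and $G$-invariant, and its decision tree complexity is at most $q(G)$. The marker conflicts with its other translates, so it takes both values $0$ and $1$. The class therefore contains no constant concept, and in particular it is not the class of all concepts. The second inequality is Lemma \ref{L_Count}.\qed
\end{proof}

\subsection{Which Groups Make Membership Hard?}
Applying Lemma \ref{L_Count} to the last two examples of Section \ref{S_Examples} settles the case of concept classes up to a factor $O(n)$.

\begin{corollary}\label{C_Affine}
There is a non-constant affine-invariant class of Boolean functions on $n$ variables with $D(\F)=O(n2^{n/2})$. For invariance under renamings the bound is $O(\sqrt{n\log n}\,2^{n/2})$. In both cases $2^{n/2}$ queries are necessary.
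\end{corollary}

In general, Theorem \ref{T_Main} shows that $\Dmin(G)=\Omega(N)$ is possible only when $\log|G|=\Omega(N/\log N)$. Few primitive groups (those preserving no non-trivial partition of $X$) are that large.

Call $G$ a \emph{Cameron group} if $A_v^{\ell}\le G\le S_v\wr S_\ell$, acting on $\ell$-tuples of $k$-subsets of a $v$-set, for some $v,k,\ell$. Using the classification of finite simple groups, Mar\'oti \cite{mar02} proved two bounds for primitive groups. One that does not contain $A_N$ has order less than $50N^{\sqrt N}$. One that is neither a Cameron group nor one of four Mathieu groups has order less than $N^{1+\log N}$. Substituting these in Theorem \ref{T_Main} gives the following.

\begin{corollary}\label{C_Primitive}
Let $G$ be primitive. If $G$ does not contain $A_N$, then $\Dmin(G)=O(N^{3/4}\log N)$. If $G$ is not a Cameron group, then $\Dmin(G)=\tilde O(\sqrt N)$.
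\end{corollary}

So the analogue of Rosenberg's conjecture fails for all primitive groups of large degree except $A_N$ and $S_N$. Composition extends the result to some groups of exponential order, including the groups behind the Rivest--Vuillemin theorem when the prime is large.

\begin{corollary}\label{C_PGroup}
If $G$ is a transitive $p$-group on $N=p^r$ points, then $\Dmin(G)\le(150\sqrt{p\log p})^r$. This is $N^{1/2+o(1)}$ as $p\to\infty$, uniformly in $r$.
\end{corollary}

\begin{proof}
Apply a non-constant $H$-invariant function to each block of variables, and a non-constant $K$-invariant function to the results. The composition is non-constant and invariant under the wreath product $H\wr K$. Hence $\Dmin(H\wr K)\le\Dmin(H)\Dmin(K)$. The group $G$ lies in a Sylow $p$-subgroup of $S_N$, which is an $r$-fold wreath product of cyclic groups of order $p$. Each factor satisfies the additional hypothesis of Lemma \ref{L_Count}.\qed
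\end{proof}

Table \ref{Tab_Bounds} collects these bounds.

\begin{table}[ht]
\caption{Upper bounds on $\Dmin(G)$. The lower bound $\sqrt N$ holds in every row.}\label{Tab_Bounds}
\begin{center}
\begin{tabular}{|l|c|}
\hline
Group & $\Dmin(G)$\\ \hline
Renamings of $n$ variables, $N=2^n$ & $O(\sqrt{n\log n}\,2^{n/2})$\\ \hline
Affine maps of $\mathbb{F}_2^n$, $N=2^n$ & $O(n2^{n/2})$\\ \hline
Primitive, not a Cameron group & $\tilde O(\sqrt N)$\\ \hline
Transitive $p$-group, $p\to\infty$ & $N^{1/2+o(1)}$\\ \hline
Primitive, not containing $A_N$ & $O(N^{3/4}\log N)$\\ \hline
$A_N$ or $S_N$ & exactly $N$\\ \hline
\end{tabular}
\end{center}
\end{table}

\section{Symmetrizing an Arbitrary Class}\label{S_Embed}
Once the marker has been found, the rest of the instance space has a canonical labeling. We can therefore store any class there.

\begin{theorem}\label{T_Embed}
Suppose $q=q(G)<N$. There is a set $Y\subseteq X$ with $|Y|\ge N-q$ such that, for every non-empty class $\F_0$ of concepts on $Y$, some $G$-invariant class $\F$ on $X$ satisfies
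\[
M(\F_0)\le M(\F)\le M(\F_0)+q
\]
simultaneously for all $M\in\{TD,\,aTD,\,MEMB,\,C^0,\,C^1,\,D,\,R_0,\,R,\,Q,\,\deg\}$.
\end{theorem}

\begin{proof}
Let $\pi$ be the marker, $S$ its support and $Y=X\setminus S$. For $g\in G$ define
\[
\F_g=\{f:\ f\circ g\text{ contains }\pi\text{ and }(f\circ g)|_Y\in\F_0\},
\]
and let $\F=\bigcup_g\F_g$. If $f\in\F_g$, then $f\circ h\in\F_{h^{-1}g}$, so $\F$ is invariant. The concept $f\circ g$ contains $\pi$ exactly when $f$ contains $\pi\circ g^{-1}$, and this happens for at most one $g$. Thus $\F$ is a disjoint union of $|G|$ relabeled copies of $\F_0$.

For the lower bounds, fix the values on $S$ according to $\pi$. This restricts the Boolean function $\F$ to $\F_0$, and restriction does not increase any of the evaluation measures. For the learning measures, note that all members of $\F_g$ agree on $gS$. So a teaching set or a learner for $\F$ gives one for the copy $\F_g$ that uses only points of $gY$. This holds concept by concept, so it covers $aTD$ too.

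For the upper bounds, run the search of Theorem \ref{T_Marker}. If it finds no translate, then $f\notin\F$. Otherwise it identifies the only possible $g$, and we run the algorithm or learner for $\F_0$ on $gY$. A certificate consists of the answers to the search, together with a certificate for $\F_0$ if a translate was found. A teaching set for $f\in\F_g$ consists of $gS$ and a teaching set within the copy.

Finally, the indicator of $\F_g$ is the product of a polynomial of degree $|S|\le q$ and a relabeled polynomial for $\F_0$. The indicator of $\F$ is the sum of these products.\qed
\end{proof}

Recall from \cite{gos12} that $MEMB(\F)+D(\F)\ge N$ for every non-empty class. Symmetry does not noticeably strengthen this inequality anywhere in its range.

\begin{corollary}\label{C_Tradeoff}
Suppose $q=q(G)<N$. For every integer $0\le j\le N-q$ there is a $G$-invariant class with $j\le D(\F)\le j+q$ and $MEMB(\F)+D(\F)\le N+2q$.
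\end{corollary}

\begin{proof}
Let $\F_0$ consist of the concepts on $Y$ that vanish on a fixed set of $j$ points. Then $D(\F_0)=j$ and $MEMB(\F_0)=|Y|-j$.\qed
\end{proof}

Theorem \ref{T_Embed} is also a general conversion method of the kind asked for in \cite{cha22}. It preserves separations whose smaller side is at least about $\sqrt N$. For example, Ambainis et al.\ \cite{amb17} construct total functions on $O(a^2\log a)$ variables with $D=\Omega(a^2)$ and $R_0\le a\log^{O(1)}a$. Storing one with $a=\Theta(\sqrt{N/\log N})$ in $Y$ gives the next corollary. In \cite{cha22} this separation was obtained for a group designed for the purpose.

\begin{corollary}
For every transitive $G$ with $\log|G|\le\log^{O(1)}N$, including the affine group, some $G$-invariant class has $D(\F)=\tilde\Omega(N)$ and $R_0(\F)=\tilde O(\sqrt N)$.
\end{corollary}

\section{Is the Dependence on $|G|$ Necessary?}\label{S_Lower}
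We now show that larger groups can force as much as Theorem \ref{T_Main} allows, up to a logarithmic factor. Let $N=bm$ and split $X$ into $b$ blocks, each a copy of a group $H$ of order $m$. Let $G_{b,m}=H\wr S_b$ act by shifting each block by its own element of $H$ and permuting the blocks arbitrarily. This group is transitive and has order $m^bb!$.

\begin{theorem}\label{T_Lower}
For $G=G_{b,m}$,
\[
\Dmin(G)\ge\frac{b\sqrt m}{8}\ge\frac18\sqrt{\frac{N\log|G|}{\log N}}.
\]
\end{theorem}

\begin{proof}
The second inequality follows from $|G|\le N^b$. For the first, suppose that an invariant class $\F$ has a decision tree of depth $d<b\sqrt m/8$. We may assume the tree never repeats a query. We will show that $\F$ is constant.

Put $w=\lceil\sqrt m\,\rceil\le2\sqrt m$, and call a block \emph{light} if it holds at most $w$ ones. Consider the $m$ shifts of a non-zero light block. Each point carries a one in at most $w$ of them. So a set of points that contains a one of every shift has size at least $m/w$.

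\smallskip
{\bf Step 1.} \emph{If the contents of at most $b/2$ blocks are fixed arbitrarily, then $\F$ is constant as the other, free, blocks range over light contents.}

Let $c$ be the value when all free blocks are zero. Suppose some light contents give a different value. Choose them so that the number $t$ of non-zero free blocks is least. Zeroing any one of these $t$ blocks then gives the value $c$.

Assume first that $t\le b/4$. Zero one of the $t$ blocks, with content $z$, and call the resulting concept $f$. It has value $c$ and at least $b/4$ zero free blocks. By invariance, placing any shift of $z$ in any of these blocks changes the value. The path of $f$ in the tree must therefore query at least $m/w$ points in each of them.

Assume next that $t>b/4$. An adversary answers truthfully outside the $t$ blocks, and postpones the choice of a shift inside each of them. In such a block it answers $0$ as long as some shift of the content vanishes on all points queried there, including the current one. When that becomes impossible, it fixes a shift that vanishes on the earlier points and answers according to it.

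At the leaf, choose any remaining shifts consistently with the answers. The resulting concept has value different from $c$, and zeroing any of the $t$ blocks gives $c$. So the tree has seen a one in each of these blocks, which took at least $m/w$ queries per block.

In both cases $d\ge bm/(4w)\ge b\sqrt m/8$, a contradiction.

\smallskip
{\bf Step 2.} \emph{The class $\F$ is constant.}

On any path of the tree, fewer than $b/8$ blocks receive more than $w$ queries. Let $c$ now be the value of the zero concept, and suppose some concept has a different value. Zeroing all points not queried on its path keeps the value and leaves fewer than $b/8$ blocks that are not light. By Step 1, we can also zero all the light blocks.

Hence some concept with value different from $c$ has $t<b/8$ non-zero blocks. Choose one with $t$ least. Let $z$ be the content of one of its non-zero blocks, and call the other $t-1$ non-zero blocks the \emph{context}. With all other blocks zero, the context alone has value $c$. The context together with a copy of $z$ in any other block does not.

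An adversary answers truthfully on the context. In every other block it answers the first $w$ queries according to $z$, and all later ones with $0$. Consider the leaf that is reached.

If we complete all blocks outside the context with zeros, they are light. By Step 1 the leaf has value $c$. On the other hand, more than $7b/8$ blocks lie outside the context, so one of them received at most $w$ queries. Complete this block to $z$ and the others with zeros. Step 1, with the context and this block fixed, shows that the leaf has value different from $c$. This contradiction completes the proof.\qed
\end{proof}

For $N=2^n$ we may take $b$ to be any power of two up to $N$. Then $\log|G_{b,m}|=\Theta(b\log N)$ passes through every scale from $\log N$ to $N\log N$, which is the whole range for transitive groups. At each scale, Theorems \ref{T_Main} and \ref{T_Lower} differ by a factor $O(\log N)$. Taking $\F_0$ to depend on a single point shows that the additive term for $D$ in Theorem \ref{T_Embed} is optimal in the same sense.

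\section{Discussion}
For the symmetries of natural concept classes, invariance forces about $2^{n/2}$ queries and no more. Familiar classes need nearly $2^n$ queries because they are easy to teach on average \cite{gos12}. Their symmetry would not suffice.

Our bounds leave logarithmic gaps. For the affine group, the minimum lies between $2^{n/2}$ and $O(n2^{n/2})$, and we do not know its exact order. The marker is also chosen at random, and the search takes time polynomial in $N$ and $|G|$. It would be useful to have an explicit affine-invariant class that can be recognized in time $2^{n/2}n^{O(1)}$.

We have determined the most that a group of given order can force, but individual large groups can force less, as Corollary \ref{C_PGroup} shows. A simple case outside our methods is the automorphism group of the complete binary tree acting on its $N$ leaves. It has order $2^{N-1}$, and both Theorem \ref{T_Main} and Corollary \ref{C_PGroup} are trivial for it.

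Finally, for small groups our classes contain only a tiny fraction of all concepts. One can ask whether about $\sqrt N$ queries in the worst case still suffice for an invariant class containing half of them.

{\small
\begin{thebibliography}{99}
\bibitem{amb17} A.~Ambainis, K.~Balodis, A.~Belovs, T.~Lee, M.~Santha, and J.~Smotrovs. Separations in query complexity based on pointer functions. \emph{J. ACM}, 64(5), 2017.
\bibitem{ang88} D.~Angluin. Queries and concept learning. \emph{Machine Learning}, 2(4):319--342, 1988.
\bibitem{bar25} M.~Barbieri, M.~Lek\v{s}e, P.~Poto\v{c}nik, and K.~Rekv\'enyi. Separating subsets from their images. arXiv:2508.20731, 2025.
\bibitem{ben20} S.~Ben-David, A.~M. Childs, A.~Gily\'en, W.~Kretschmer, S.~Podder, and D.~Wang. Symmetries, graph properties, and quantum speedups. In \emph{FOCS}, 2020.
\bibitem{bes74} M.~R. Best, P.~van Emde~Boas, and H.~W. Lenstra. A sharpened version of the Aanderaa--Rosenberg conjecture. Report ZW 30/74, Mathematisch Centrum, Amsterdam, 1974.
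\bibitem{buh02} H.~Buhrman and R.~de~Wolf. Complexity measures and decision tree complexity: a survey. \emph{Theoret. Comput. Sci.}, 288(1):21--43, 2002.
\bibitem{cha11} S.~Chakraborty. On the sensitivity of cyclically-invariant Boolean functions. \emph{Discrete Math. Theor. Comput. Sci.}, 13(4), 2011.
\bibitem{cha22} S.~Chakraborty, C.~Kayal, and M.~Paraashar. Separations between combinatorial measures for transitive functions. In \emph{ICALP}, 2022. arXiv:2103.12355.
\bibitem{dru11} A.~Drucker. Block sensitivity of minterm-transitive functions. \emph{Theoret. Comput. Sci.}, 412, 2011. arXiv:1001.2052.
\bibitem{erd73} P.~Erd\H{o}s and J.~L. Selfridge. On a combinatorial game. \emph{J. Combin. Theory Ser. A}, 14:298--301, 1973.
\bibitem{gol95} S.~A. Goldman and M.~J. Kearns. On the complexity of teaching. \emph{J. Comput. System Sci.}, 50(1):20--31, 1995.
\bibitem{gos12} S.~Goschin. From exact learning to computing Boolean functions and back again. arXiv preprint, May 2012.
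\bibitem{heg95} T.~Heged\H{u}s. Generalized teaching dimensions and the query complexity of learning. In \emph{COLT}, 1995.
\bibitem{ill78} N.~Illies. A counterexample to the generalized Aanderaa--Rosenberg conjecture. \emph{Inform. Process. Lett.}, 7(3):154--155, 1978.
\bibitem{kha24} S.~Khanna, A.~Putterman, and M.~Sudan. Code sparsification and its applications. In \emph{SODA}, 2024.
\bibitem{lov02} L.~Lov\'asz and N.~E. Young. Lecture notes on evasiveness of graph properties. arXiv:cs/0205031, 2002.
\bibitem{mar02} A.~Mar\'oti. On the orders of primitive groups. \emph{J. Algebra}, 258(2):631--640, 2002.
\bibitem{riv76} R.~L. Rivest and J.~Vuillemin. On recognizing graph properties from adjacency matrices. \emph{Theoret. Comput. Sci.}, 3(3):371--384, 1976.
\bibitem{ros73} A.~L. Rosenberg. On the time required to recognize properties of graphs: a problem. \emph{SIGACT News}, 5(4):15--16, 1973.
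\bibitem{rus98} A.~Russell and R.~Sundaram. A note on the asymptotics and computational complexity of graph distinguishability. \emph{Electron. J. Combin.}, 5:R23, 1998.
\bibitem{sun04} X.~Sun, A.~C. Yao, and S.~Zhang. Graph properties and circular functions: how low can quantum query complexity go? In \emph{CCC}, 2004.
\end{thebibliography}
}
\end{document}
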